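# Deterministic Authentication over Arbitrarily Varying Channels with Causal Adversaries: Zero or Full Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider keyless authentication of a uniform message, under average error, over a finite-alphabet arbitrarily varying channel whose adversary sees the past outputs. Bakshi, Prabhakaran, Dey and Kosut found the capacity of stochastic codes and left that of deterministic codes open. We prove that for every such channel, with or without encoder feedback, the deterministic capacity is either zero or the no-adversary Shannon capacity. We also show that their criterion for deterministic positivity is sufficient but not necessary: the bit-flip channel, to which they assign capacity zero, has capacity one bit. We give new sufficient and necessary conditions. These yield a single-letter capacity formula when the input, output or state alphabet is binary, when the channel is additive, and when the no-adversary channel has full support or is an erasure channel. For general channels a gap between the conditions remains. Finally, when the stochastic capacity is positive, a number of private random bits independent of the blocklength attains any fixed error at every rate below it. When it is zero, every code with $N$ messages has error at least $1-1/N$.

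## I. Introduction

An authentication code must deliver the message when the channel is left alone. When an adversary interferes, the receiver may reject, but should not accept a false message. For an arbitrarily varying channel (AVC) with an oblivious adversary, Kosut and Kliewer [2] showed that the capacity is either zero or the Shannon capacity $C_{s_0}$ of the undisturbed channel.

Bakshi, Prabhakaran, Dey and Kosut [1] let the adversary observe the past channel outputs. For stochastic codes they obtain capacity $C_{s_0}$, unless the channel is *distribution-overwritable*, in which case it is zero. For deterministic codes they construct codes of some positive rate when the channel is not *I-overwritable*, and they state that the capacity is zero otherwise [1, Thm. 7]. They pose the value of the deterministic capacity as an open problem [1, Remark 8].

*This work:* We keep the model of [1], including its uniform message and average error, and determine the deterministic capacity whenever it is positive. We also correct the positivity criterion. The attack in [1] waits until it can guess the message while the receiver is still in doubt. If the undisturbed channel has zero entries, that moment need not exist, because one output can reveal the message to both parties at once. What matters then is whether the adversary can learn something that the receiver does not.

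*Main results and organization:* We capture this by the notion of an *overt pair* (Definition 2) and prove the following.

1. For every finite-alphabet channel, the deterministic capacity is $0$ or $C_{s_0}$ (Theorem 3).
2. It is $C_{s_0}$ if the channel is not I-overwritable. For a channel that is I-overwritable but not distribution-overwritable, it is $C_{s_0}$ if there is a *simple* overt pair, and $0$ if there is no overt pair (Theorem 4).
3. A single-letter formula holds on several classes of channels, including all those with a binary input, output or state alphabet (Theorem 5).
4. If the channel is not distribution-overwritable, a constant number of private random bits suffices for any fixed error. If it is, a strong converse holds at every blocklength (Theorem 6).

**Table I. Comparison with [1].**

| Question | In [1] | Here |
|---|---|---|
| Deterministic capacity, when positive | open | $C_{s_0}$ |
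| Deterministic capacity, I-overwritable but not distribution-overwritable | stated to be $0$ | $C_{s_0}$ with a simple overt pair; $0$ with no overt pair |
| Randomness for a fixed error, not distribution-overwritable | random tag of length $\Theta(\log n)$ | $O(1)$ bits |
| Lower bound on the error, distribution-overwritable | a small constant | $1-1/N$ |

Sections II and III give the model and the results. Section IV proves the converses. Section V builds short codes, and Section VI lifts them to full rate. Examples are in the Appendix.

*Other related work:* Against a non-causal myopic adversary, a zero-or-$C_{s_0}$ law is known for stochastic codes [3], [4]. Appending a short check to an ordinary code appears in [1], [3], [5]. The repeated hashing in Section VI follows Gemmell and Naor [6] and Naor, Segev and Smith [7]. Using part of a uniform message as randomness goes back to Ahlswede [8], and it also underlies weak manipulation detection codes [9]. The value of an output that rules out an input is familiar from Burnashev's work on feedback [10]. Our overwriting step comes from [1], and the block test in Section V-A is a variant of the tests in [1], [3].

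## II. Preliminaries

### A. Channel and adversary

The channel $W(y|x,s)$ is memoryless, with finite alphabets $\mathcal X,\mathcal S,\mathcal Y$ and a no-adversary state $s_0$. Put $V(y|x)=W(y|x,s_0)$, and let $C_{s_0}$ be the Shannon capacity of $V$. Let $w$ be the smallest positive entry of $W$. For $A\subseteq\mathcal X$, write
$$\mathcal Y_A=\{y: V(y|x)>0\text{ for some }x\in A\},$$
and abbreviate $\mathcal Y_{\{a\}}$ to $\mathcal Y_a$. Logarithms are binary, $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ is the maximum norm.

### B. Codes

An $(N,n)$ code sends a uniform message $M\in[N]$ in $n$ channel uses. Its decoder maps $Y^n$ to $\hat M\in[N]\cup\{\mathsf{REJECT}\}$. In a deterministic code, $X_t$ is a function of $M$ (class no-fb) or of $(M,Y^{t-1})$ (class fb). A stochastic encoder may also use private randomness. It *uses $r$ random bits* if that randomness is a uniform seed in $\{0,1\}^r$.

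### C. Adversarial strategies and error metric

A strategy draws $S_t$ from a distribution depending on $(S^{t-1},Y^{t-1})$. Let $p_e$ be the probability that $\hat M\ne M$ when all states equal $s_0$. Let $p_{\rm md}$ be the supremum over strategies of $\Pr(\hat M\notin\{M,\mathsf{REJECT}\})$. The error of the code is
$$\varepsilon=p_e+p_{\rm md}.$$
An attack that remembers private coin tosses is a mixture of deterministic strategies, so its success probability is also at most $p_{\rm md}$.

For $\bullet\in\{\text{fb},\text{no-fb}\}$, the capacity $C^\bullet_{\rm det}$ is the supremum of the rates $R$ for which deterministic $(\lceil2^{nR}\rceil,n)$ codes of that class attain $\varepsilon\to0$. Feedback does not increase the capacity of $V$, so $C^\bullet_{\rm det}\le C_{s_0}$.

## III. Main results

### A. Overwritability conditions and overt pairs

**Definition 1** (Overwritability; see [1]). $W$ is *distribution-overwritable* if, for every distribution $P$ on $\mathcal X$ and every $x'\in\mathcal X$, some distribution $Q$ on $\mathcal S$ satisfies
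$$\sum_{x,s}P(x)Q(s)W(\cdot|x,s)=V(\cdot|x').$$
It is *I-overwritable* if this holds whenever $P$ is a point mass.

**Definition 2** (Overt pair). Let $\emptyset\ne A\subseteq\mathcal X$. Call $Q$ *silent on $A$* if $\sum_sQ(s)W(\cdot|x,s)=V(\cdot|x)$ for all $x\in A$. Let $\mathcal S_A$ be the union of the supports of all such $Q$. For $b\in\mathcal X$, the pair $(A,b)$ is *overt* if:

- **(O1)** $\mathcal Y_b\not\subseteq\mathcal Y_A$;
- **(O2)** whenever $(s,y)\in\mathcal S_A\times\mathcal Y_A$ and $W(y|b,s)>0$, some $x\in A$ has $W(y|x,s)>0$.

The pair is *simple* if $|A|=1$.

By (O1), sending $b$ can prove to the receiver that the input was outside $A$. By (O2), an adversary who is silent on $A$ cannot obtain such a proof unless the receiver obtains one too. The set $\mathcal S_A$ can be computed by linear programming.

We call $V$ *flat* if its rows are distinct and, for each $y$, the nonzero values of $V(y|x)$ are all equal. Erasure channels of positive capacity are flat.

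### B. Authentication capacity and positivity conditions

**Theorem 3** (Deterministic capacity). *For every $W$ and each $\bullet\in\{\text{fb},\text{no-fb}\}$, the following are equivalent:*

(i) *$C^\bullet_{\rm det}>0$;*

(ii) *$C^\bullet_{\rm det}=C_{s_0}>0$;*

(iii) *some sequence of deterministic codes of class $\bullet$, of arbitrary blocklengths, has $N\to\infty$ and $\varepsilon\to0$.*

**Theorem 4** (Positivity for deterministic codes).

(i) *Suppose that $W$ is not I-overwritable, or that it is not distribution-overwritable and has a simple overt pair. Then $C^{\text{no-fb}}_{\rm det}=C^{\text{fb}}_{\rm det}=C_{s_0}>0$.*

(ii) *Suppose that $W$ is I-overwritable. Suppose also that it has no overt pair, or that $V$ is flat and there is no simple overt pair. Then there is $c(W)>0$ such that every deterministic code with $N\ge2$, with or without feedback, has $\varepsilon\ge c(W)$.*

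**Theorem 5** (Single-letter formula). *Assume one of the following:*

(a) *each $y\in\mathcal Y_{\mathcal X}$ has $V(y|x)=0$ for at most one $x$;*

(b) *for some $a$ with $\mathcal Y_a\ne\mathcal Y_{\mathcal X}$, the row $V(\cdot|a)$ is an extreme point of $\operatorname{conv}\{W(\cdot|a,s):s\in\mathcal S\}$;*

(c) *$V$ is flat.*

*Then both deterministic capacities equal $C_{s_0}$ under the hypothesis of Theorem 4(i), and both are zero otherwise. This covers every channel with $\min\{|\mathcal X|,|\mathcal Y|,|\mathcal S|\}\le2$. It also covers every additive channel $Y=X+S+Z$ on a finite abelian group with independent noise $Z$.*

**Theorem 6** (Stochastic codes).

(i) *Let $W$ not be distribution-overwritable. For every $\eta>0$ there is $r$ such that, for all $0<R<C_{s_0}$ and all large $n$, some $(\lceil2^{nR}\rceil,n)$ code without feedback uses $r$ random bits and has $\varepsilon\le\eta$.*

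(ii) *Let $W$ be I-overwritable, and let all rows of $V$ have the same support. Every code with $N\ge2$ that uses $r\ge0$ random bits satisfies $p_{\rm md}\ge2^{-r}\bigl(1-\sqrt{8p_e/w}\bigr)$.*

(iii) *If $W$ is distribution-overwritable, every code has $\varepsilon\ge1-1/N$.*

*Parts (ii) and (iii) allow feedback.*

*Proof of Theorem 5 from Theorems 4 and 6.* Theorem 6(iii) handles distribution-overwritable channels. Under (a), condition (O1) forces $|A|=1$, so every overt pair is simple. Under (b), every $s\in\mathcal S_{\{a\}}$ has $W(\cdot|a,s)=V(\cdot|a)$. Then $(\{a\},b)$ satisfies (O2) for all $b$ and (O1) for some $b$, so a simple overt pair exists. Thus Theorem 4 decides every remaining channel under (a) or (b), and it does so directly under (c).

Condition (a) holds if $|\mathcal X|\le2$ or if all rows of $V$ have the same support. Otherwise choose $a$ with $\mathcal Y_a\ne\mathcal Y_{\mathcal X}$. If $|\mathcal Y|\le2$, then $V(\cdot|a)$ is a point mass. If $|\mathcal S|\le2$, it is an endpoint of the convex hull in (b). For an additive channel, the vectors $W(\cdot|a,s)$ have equal Euclidean norms. In each case (b) holds. ∎

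**Remark 7** (Correction to [1]). The bit-flip channel $Y=X\oplus S$, with $s_0=0$, is I-overwritable. Send message $m\in[N]$ as the $m$th unit vector of length $N$, and reject every output that is not a unit vector. Then $p_e=0$.

Fix a deterministic strategy. To succeed against $m$, it must flip at time $m$ and at most once before. Up to and including its choice at time $m$, it acts as it would on the all-zero input. So $m$ must be one of the first two times at which it flips on that input. Hence $\varepsilon\le2/N$, and Theorem 3 gives capacity one bit. This contradicts the converse part of [1, Thm. 7] and the conclusion of [1, App. F].

The faulty step is [1, Lemma 10, eq. (5)], which says that the posterior rarely overshoots at the stopping time. Its proof applies a bound that is conditional on $Y^{t-1}$ after conditioning on stopping at time $t$, an event that depends on $Y_t$. In the code above the overshoot probability tends to one. The stochastic converse in [1] uses the same lemma, but its conclusion is correct by Theorem 6(iii).

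## IV. The wait-and-probe attack

In this section $\mathsf P$ and $\mathbb E$ refer to the no-adversary law. A *history* is a string $h\in\mathcal Y^t$, $0\le t\le n$, with $\mathsf P(h)>0$. Put
$$\rho(m|h)=\mathsf P(M=m\mid h),\qquad e(h)=\mathsf P(\hat M\ne M\mid h).$$
Let $T_\theta$ be the first $t\ge0$ with $\max_m\rho(m|Y^t)>\theta$, or $\infty$ if there is none. On $\{T_\theta=\infty\}$ we have $e(Y^n)\ge1-\theta$. Therefore
$$\mathsf P(T_\theta=\infty)\le\frac{p_e}{1-\theta},\qquad \mathbb E\bigl[e(Y^{T_\theta});\,T_\theta\le n\bigr]\le p_e. \tag{1}$$
For a deterministic code, $x_m(h)$ denotes the input that follows $h$ when $M=m$.

### A. Overwriting

**Lemma 8.** *Let $W$ be I-overwritable, let the code be deterministic, and let $\rho(m|h)<1$. Whatever states were used before, the adversary can continue from $h$ so that, if $M=m$, a wrong message is accepted with probability at least*
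$$1-\frac{e(h)}{1-\rho(m|h)}.$$

*Proof.* Draw a decoy $\tilde m$ from $\rho(\cdot|h)$ conditioned on $\tilde m\ne m$. At each subsequent history $h'$, use a state distribution that turns the input $x_m(h')$ into the output law $V(\cdot|x_{\tilde m}(h'))$. If $M=m$, the remaining outputs have law $\mathsf P(\cdot\mid h,M=\tilde m)$. The decoder therefore fails to output the decoy with probability $\mathsf P(\hat M\ne M\mid h,M\ne m)\le e(h)/(1-\rho(m|h))$. ∎

*Proof of Theorem 6(ii).* Fix $\delta\in(0,1/2)$ and play $s_0$ until $T=T_{1-\delta}$. Since $N\ge2$, we have $T\ge1$. Let $m$ be the most likely message at time $T$. Every input produces the observed symbol $Y_T$ with probability at least $w$, so
$$1-\rho(m|Y^T)\ge w\bigl(1-\rho(m|Y^{T-1})\bigr)\ge w\delta.$$
Guess also the most likely seed given $(m,Y^T)$. If $M=m$, this guess is right with probability at least $2^{-r}$. Now overwrite as in Lemma 8, drawing the decoy together with its seed from the posterior. The proof of that lemma applies when both guesses are right. By (1),
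$$p_{\rm md}\ge2^{-r}\,\mathbb E\Bigl[1-\delta-\frac{e(Y^T)}{w\delta};\,T\le n\Bigr]\ge2^{-r}\Bigl(1-\delta-\frac{2p_e}{w\delta}\Bigr).$$
Let $\delta$ decrease to $\sqrt{2p_e/w}$, which is below $1/2$ unless the claim is vacuous. ∎

*Proof of Theorem 6(iii).* The adversary draws an independent uniform $\tilde M$. It runs a private copy of the encoder on $\tilde M$ and the actual outputs, producing inputs $\tilde X_t$. At time $t$ it computes the conditional law $P_t$ of $X_t$ given its view $(\tilde M,\tilde X^t,S^{t-1},Y^{t-1})$, under the attack defined so far. It then draws $S_t$ from the distribution that Definition 1 provides for $(P_t,\tilde X_t)$.

Given that view, $Y_t$ has law $V(\cdot|\tilde X_t)$. Hence $(\tilde M,Y^n)$ has the no-adversary law of message and output, and $\Pr(\hat M=\tilde M)=1-p_e$. Since $\Pr(\tilde M=M)=1/N$, we get $p_{\rm md}\ge1-p_e-1/N$. ∎

### B. Jumps of the posterior

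Fix a deterministic code with $N\ge2$, and set
$$\kappa=\frac{8|\mathcal X||\mathcal Y|}{w},\qquad\gamma=\frac1{\kappa|\mathcal X|},\qquad T=T_\gamma.$$
Let $\mathcal J$ be the *jump event* that $T\le n$ and $\max_m\rho(m|Y^T)>1/2$. On $\mathcal J$ we have $T\ge1$.

Call a history $h$ of length $t<n$ *critical* if $T>t$ along $h$ and $\rho(m|hy)>1/2$ for some message $m$ and some one-symbol extension $hy$ of positive probability. Among these pairs $(m,y)$, choose one, $(m_h,y_h)$, that maximizes $\rho(m|h)$. Define
$$p_h=\rho(m_h|h),\qquad b_h=x_{m_h}(h),\qquad A_h=\{x:\mathsf P(X_{t+1}=x\mid h)\ge\kappa p_h\}.$$
The set $A_h$ is nonempty because $p_h\le\gamma$. Bayes' rule and the definition of $A_h$ give
$$wp_h\le\mathsf P(y_h|h)<2p_h,\qquad \mathsf P(y|h)\ge w\kappa p_h\ge2p_h\quad\text{for }y\in\mathcal Y_{A_h}. \tag{2}$$
Thus $y_h\in\mathcal Y_{b_h}\setminus\mathcal Y_{A_h}$, and $(A_h,b_h)$ satisfies (O1).

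Put $p_h=0$ for noncritical $h$. Give each critical history the weight
$$\mu(h)=\mathsf P(h)p_h=\mathsf P(M=m_h,\,Y^t=h),$$
and extend $\mu$ additively to sets. Say that a message $m$ is *exposed* at a critical history $h'$ if $x_m(h')\notin A_{h'}$. Let $\nu(h)$ count the critical proper prefixes of $h$ at which $m_h$ is exposed.

**Lemma 9.**

(a) *The total weight of the critical histories is at least $\mathsf P(\mathcal J)/(2|\mathcal Y|)$.*

(b) *For every $t$, $\mathbb E\bigl[\sum_{u\ge t}p_{Y^u}\mid Y^t\bigr]\le1/w$.*

(c) *For every integer $\nu_0\ge1$, $\mu\{h:\nu(h)\ge\nu_0\}\le\kappa|\mathcal X|/(w^2\nu_0)$.*

(d) *If $V$ is flat, then $\mu\{h:|A_h|\ge2\}\le1/(8|\mathcal Y|)$.*

*Proof.* (a) A jump starts from a critical history $h$. If $\rho(m|hy)>1/2$, then $\mathsf P(y|h)<2\rho(m|h)\le2p_h$. Sum over $y$ and $h$.

(b) By (2), $\mathsf P(T=u+1\mid Y^u)\ge wp_{Y^u}$. The events $\{T=u+1\}$ are disjoint.

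(c) At a critical $h$, the true message is exposed with probability at most $\kappa|\mathcal X|p_h$. By (b) and Markov's inequality, it is exposed at least $\nu_0$ times with probability at most $\kappa|\mathcal X|/(w\nu_0)$. Now consider, for each critical $h$, the event that $M=m_h$ and the output begins with $hy_h$. It has probability at least $w\mu(h)$. These events are disjoint, since each determines $Y^T$. When $\nu(h)\ge\nu_0$, the event implies that the true message is exposed at least $\nu_0$ times.

(d) Since $V$ is flat, $\rho(\cdot|h)$ is uniform on some $n_h$ messages, so $p_h=1/n_h$ at a critical $h$. Let $a_h$ be their most frequent next input, and let $d_h$ count those that use another input. Then $d_h\le(1-1/|\mathcal X|)n_h$. If $|A_h|\ge2$, then also $d_h\ge\kappa$.

At a critical $h$ with $|A_h|\ge2$, call it a *drop* if the next output lies outside $\mathcal Y_{a_h}$. Two rows of a flat channel cannot have nested supports, because they would then be equal. So a drop has conditional probability at least $wd_hp_h$.

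After a drop at most $d_h$ messages remain. Along any path, the values $d_h$ at successive drops therefore shrink by a factor of at most $1-1/|\mathcal X|$, while staying at least $\kappa$. Their reciprocals sum to at most $|\mathcal X|/\kappa$. Hence
$$\mu\{h:|A_h|\ge2\}\le\frac1w\,\mathbb E\sum_{\text{drops}}\frac1{d_h}\le\frac{|\mathcal X|}{w\kappa}=\frac1{8|\mathcal Y|}.\qquad∎$$

### C. Proof of Theorem 4(ii)

We may assume $p_e\le1/8$. Then $\mathsf P(T\le n)\ge3/4$ by (1).

Suppose first that $\mathsf P(\mathcal J)\le1/2$. With probability at least $1/4$, we have $T\le n$ and the most likely message at time $T$ has posterior $\rho\in(\gamma,1/2]$. The adversary plays $s_0$ until $T$ and applies Lemma 8 to that message. Its conditional success probability is at least $\rho\bigl(1-e(Y^T)/(1-\rho)\bigr)\ge\gamma-e(Y^T)$. By (1), $p_{\rm md}\ge\gamma/4-p_e$, so $\varepsilon\ge\gamma/4$.

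From now on let $\mathsf P(\mathcal J)>1/2$.

*Step 1: Where to probe.* Let $\mathcal H$ be the set of critical $h$ for which $(A_h,b_h)$ is not overt. Under either hypothesis of the theorem, Lemma 9(a) and (d) give
$$\mu(\mathcal H)\ge\frac1{8|\mathcal Y|}. \tag{3}$$
For $h\in\mathcal H$, condition (O2) fails. So there are a distribution $Q_h$ silent on $A_h$, a state $s_h$, and an output $z_h\in\mathcal Y_{A_h}$ such that
$$Q_h(s_h)W(z_h|b_h,s_h)\ge c_0,\qquad W(z_h|x,s_h)=0\quad\text{for all }x\in A_h.$$
There are finitely many pairs $(A,b)$, so $c_0>0$ can be chosen to depend only on $W$. By (2), $\rho(m_h|hz_h)\le1/2$.

*Step 2: The attack.* At histories outside $\mathcal H$, play $s_0$. At $h\in\mathcal H$, toss a fair coin. On tails, play $s_0$. On heads, *probe* by drawing the state from $Q_h$. If a probe produces state $s_h$ and output $z_h$, it *fires*. The adversary then stops probing and applies Lemma 8 to the history $hz_h$ and the message $m_h$.

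*Step 3: The probability of firing.* Fix $h\in\mathcal H$ and condition on $M=m_h$. Consider a proper prefix of $h$ that is reached without firing. If it lies outside $\mathcal H$, or if $m_h$ is not exposed there, the next output has its no-adversary law and no probe can fire. At each other prefix, the same holds when the coin shows tails.

It follows that, with probability at least $2^{-\nu(h)-1}c_0\,\mu(h)$, the message is $m_h$ and the attack fires at $h$. These events are disjoint for different $h$. Take $\nu_0=\lceil16\kappa|\mathcal X||\mathcal Y|/w^2\rceil$, and keep only the histories with $\nu(h)<\nu_0$. Lemma 8, Lemma 9(c) and (3) give
$$p_{\rm md}\ge c_02^{-\nu_0}\Bigl(\frac1{16|\mathcal Y|}-2\sum_{h\in\mathcal H}\mu(h)\,e(hz_h)\Bigr). \tag{4}$$

*Step 4: The decoding errors in (4).* Define $\xi_t=p_h/\mathsf P(z_h|h)$ if $Y^{t-1}=h\in\mathcal H$ and $Y_t=z_h$, and $\xi_t=0$ otherwise. Let $\Xi=\sum_t\xi_t$. The sum in (4) equals $\mathbb E[\Xi\,\mathbf 1\{\hat M\ne M\}]$.

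We have $0\le\xi_t\le1$ and $\mathbb E[\xi_t\mid Y^{t-1}]\le p_{Y^{t-1}}$. Two applications of Lemma 9(b) give
$$\mathbb E\,\Xi^2=\mathbb E\sum_t\xi_t\Bigl(\xi_t+2\sum_{u>t}\xi_u\Bigr)\le\frac1w\Bigl(1+\frac2w\Bigr)\le\frac3{w^2}.$$
By the Cauchy–Schwarz inequality,
$$p_{\rm md}\ge c_02^{-\nu_0}\Bigl(\frac1{16|\mathcal Y|}-\frac{2\sqrt{3p_e}}w\Bigr).$$
All constants depend only on $W$, so $p_e+p_{\rm md}$ is bounded away from zero. ∎

## V. Positivity proof for Theorem 4(i)

We construct codes without feedback that satisfy condition (iii) of Theorem 3. That theorem is proved independently in Section VI.

### A. Marker words

Suppose that $W$ is not distribution-overwritable. Then for some $P$ and $x'$, the row $V(\cdot|x')$ lies outside the convex hull of the distributions $\sum_xP(x)W(\cdot|x,s)$, $s\in\mathcal S$. Strict separation gives $g:\mathcal Y\to\mathbb R$ with
$$\sum_yV(y|x')g(y)=0,\qquad\sum_{x,y}P(x)W(y|x,s)g(y)\ge1\quad\text{for all }s. \tag{5}$$
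After doubling $g$ and perturbing $P$, we may assume that $P$ has dyadic rational entries. If $W$ is not I-overwritable, we take $P$ to be a point mass.

A *marker word* $c(i,\omega)$ has $D$ blocks of length $\ell$. Block $i$ repeats $x'$. The other blocks are filled using a bit string $\omega$ of fixed length, so that their symbols are i.i.d. with law $P$ when $\omega$ is uniform. Let $\Omega$ be the set of these strings. A received block *passes* if the sum of $g(Y_t)$ over it is at most $\ell/2$.

**Lemma 10.** *Let $\beta=\exp(-\ell/(32\|g\|^2))$, and send $c(i,\omega)$ with $\omega$ uniform. With no adversary, block $i$ fails with probability at most $\beta$. Under any strategy, any fixed block $i'\ne i$ passes with probability at most $\beta$.*

*Proof.* In the first case the terms $g(Y_t)$ are independent with mean zero. In the second, each input in the block is independent of the past and of the current state. By (5), each term then has conditional mean at least one. The centered terms are bounded by $2\|g\|$, so the Azuma–Hoeffding inequality gives both claims. ∎

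The *marker code* sends $i\in[D]$ as $c(i,\omega)$. It decodes to the unique passing block, and rejects if there is no such block. Its error is at most $2D\beta$, which tends to zero as $\ell\to\infty$. It uses finitely many random bits. When $W$ is not I-overwritable it is deterministic, which settles the first case of Theorem 4(i).

### B. Pulse-position codes

Now assume in addition that $(\{a\},b)$ is overt. Write $\mathcal S_a=\mathcal S_{\{a\}}$, and call a state *loud* if it is outside $\mathcal S_a$.

**Lemma 11.** *There is $f:\mathcal Y\to\mathbb R$ such that $\sum_yW(y|a,s)f(y)$ equals $0$ for $s\in\mathcal S_a$ and is at least $1$ for loud $s$.*

*Proof.* Let $F$ be the smallest face of the polytope $\operatorname{conv}\{W(\cdot|a,s):s\in\mathcal S\}$ that contains $V(\cdot|a)$. This point lies in the relative interior of $F$, so $s\in\mathcal S_a$ exactly when $W(\cdot|a,s)\in F$. Every face of a polytope is the zero set, within the polytope, of an affine function that is nonnegative on the polytope. On probability vectors an affine function is an expectation. Rescaling gives $f$. ∎

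*Step 1: Codebook.* Fix $L,D,\ell$, and let $K$ be a large multiple of $D|\Omega|$. Give each message $j\in[K]$ a label $(i_j,\omega_j)\in[D]\times\Omega$, using all labels equally often.

The codeword of $j$ has two phases. The first consists of $K$ slots of length $L$. Slot $j$ repeats $b$, and every other slot repeats $a$. The second phase is the marker word $c(i_j,\omega_j)$. The encoder is deterministic.

*Step 2: Decoder.* Output $\hat\jmath$ if all three conditions below hold, and reject otherwise.

- **(D1)** Slot $\hat\jmath$ is the only slot containing an output outside $\mathcal Y_a$.
- **(D2)** $\sum_{t\le KL}f(Y_t)\le K^{2/3}$.
- **(D3)** Block $i_{\hat\jmath}$ of the second phase passes.

Below, $o(1)$ refers to $K\to\infty$ with $L,D,\ell$ fixed. It is uniform over messages and strategies.

*Step 3: No-adversary error.* By (O1), the true message fails (D1) with probability at most $(1-w)^L$. The sum in (D2) has mean at most $L\|f\|$ and variance at most $KL\|f\|^2$. Chebyshev's inequality and Lemma 10 give
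$$p_e\le(1-w)^L+\beta+o(1).$$

*Step 4: Missed detection.* Fix a strategy. Let $\Pr_j$ be the law of the first-phase states and outputs when $j$ is sent. Let $\Pr_*$ be their law when the input is $a$ throughout.

Call a step *quiet* if $(S_t,Y_t)\in\mathcal S_a\times\mathcal Y_a$. For such a pair $(s,y)$, condition (O2) gives $W(y|b,s)\le W(y|a,s)/w$. The two laws differ only in the channel factors of slot $j$. Hence
$$\Pr\nolimits_j(\tau)\le w^{-L}\Pr\nolimits_*(\tau) \tag{6}$$
for every initial segment $\tau$ of the first-phase transcript whose completed steps in slot $j$ are all quiet.

If $j$ is sent and another message is accepted, then (D1) forces all outputs of slot $j$ into $\mathcal Y_a$. Let $B$ be the number of loud states in the first phase. There are three cases.

*Case 1: $B>3K^{2/3}$.* By Lemma 11, the conditional means of $f(Y_t)$, given the past and $S_t$, sum to at least $B-L(1+\|f\|)$. For large $K$, (D2) therefore forces the centered sum below $-K^{2/3}$. That sum is a martingale with second moment at most $KL\|f\|^2$. So this case contributes $o(1)$.

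*Case 2: $B\le3K^{2/3}$ and slot $j$ contains a loud state.* Then the following event $E_j$ occurs: one of the first $\lfloor3K^{2/3}\rfloor$ loud states falls in slot $j$, and all earlier steps of that slot are quiet. This event is decided at the moment that state is chosen. Thus (6) gives $\Pr_j(E_j)\le w^{-L}\Pr_*(E_j)$.

On any transcript, at most $3K^{2/3}$ of the events $E_1,\dots,E_K$ occur. Averaged over $j$, this case contributes at most $3w^{-L}K^{-1/3}=o(1)$.

*Case 3: every step of slot $j$ is quiet.* For a full first-phase transcript $\tau$, let $\alpha(j,\tau)$ be the probability that (D3) holds when the adversary continues from $\tau$ and $c(i_j,\omega_j)$ is sent. Put $\alpha(j,\tau)=0$ if no slot satisfies (D1). By (6), this case contributes at most
$$w^{-L}\sum_\tau\Pr\nolimits_*(\tau)\,\frac1K\sum_{j=1}^K\alpha(j,\tau).$$
Once $\tau$ is fixed, so are the tested block and the adversary's continuation. The inner average runs over a uniform label, whose first coordinate is the tested block with probability $1/D$. By Lemma 10, the inner average is at most $1/D+\beta$.

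*Step 5: Parameters.* Altogether,
$$\varepsilon\le(1-w)^L+\beta+w^{-L}\Bigl(\frac1D+\beta\Bigr)+o(1).$$
Choose $L$ large, then $D$ and $\ell$, and finally $K$. This gives arbitrarily many messages with arbitrarily small error, as required. ∎

## VI. Capacity for deterministic codes (Theorem 3)

We hash the payload repeatedly until a code of fixed size can protect the result. The hash keys are parts of the message. Each key is first used after the receiver's copy of the hashed string has been fixed, so the adversary learns it too late.

**Lemma 12** (Hash chain). *Let $0<R<C_{s_0}$, and let $k\ge64$ be an integer. Fix an inner code with $K\ge2^k$ messages and error $\epsilon$. Then there are $(\lceil2^{nR}\rceil,n)$ codes with*
$$\limsup_{n\to\infty}\varepsilon\le2^{k+2}\epsilon+4/k.$$
*They use feedback or private randomness only within a single run of the inner encoder.*

*Proof.* Let $N=\lceil2^{nR}\rceil$ and $k_0=\lceil\log N\rceil$, with $n$ so large that $k_0>k$.

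*Hash functions.* As long as $k_{i-1}>k$, put $d_i=\lceil2\log k_{i-1}\rceil$ and $k_i=2d_i$. Let $q$ be the first index with $k_q\le k$. Since $k\ge64$, we have $k_i\le k_{i-1}/2$. Therefore
$$\sum_{i=1}^qk_i=O(\log n),\qquad\sum_{i=1}^q\frac1{k_{i-1}}\le\frac2k. \tag{7}$$
For $u\in\{0,1\}^{k_{i-1}}$ and $\theta\in\mathbb F_{2^{d_i}}$, let $H_i(u,\theta)=\sum_ju_j\theta^{j-1}$. Two distinct strings have the same hash for fewer than $k_{i-1}$ keys $\theta$. This is at most a fraction $1/k_{i-1}$ of all keys.

*Messages.* A message is a tuple $(U_0,\Theta_1,\dots,\Theta_q,Z)$, where $\Theta_i\in\mathbb F_{2^{d_i}}$ and $Z\in[\lfloor K/2^{k_q}\rfloor]$. By (7), the number $N'$ of values of $(\Theta_1,\dots,\Theta_q,Z)$ is polynomial in $n$. Let $U_0$ range over $\lceil N/N'\rceil$ bit strings of length $k_0$. For large $n$, there are between $N$ and $2N$ messages. The components of a uniform message are independent and uniform. Define the $k_i$-bit strings
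$$U_i=\bigl(\Theta_i,H_i(U_{i-1},\Theta_i)\bigr),\qquad1\le i\le q.$$

*Encoder.* Fix $R'\in(R,C_{s_0})$, and send the following in order.

1. Send $U_0$ with a deterministic code for $V$ of length $\lfloor nR/R'\rfloor$ and vanishing error.
2. Send $U_1,\dots,U_{q-1}$ bit by bit. For each bit, repeat one of two inputs with different rows of $V$ a total of $\lceil\sqrt n\rceil$ times.
3. Send $(U_q,Z)$ with the inner code, through a fixed injection into $[K]$.

The last two parts have length $o(n)$, so the word can be padded to length $n$.

*Decoder.* Decode each string from its own segment, obtaining $\hat U_0,\dots,\hat U_q,\hat Z$. Reject if the inner decoder rejects or returns an unused index. Also reject unless every $\hat U_i$ with $i\ge1$ has the form $(\hat\Theta_i,H_i(\hat U_{i-1},\hat\Theta_i))$. Otherwise output $(\hat U_0,\hat\Theta_1,\dots,\hat\Theta_q,\hat Z)$.

*Error analysis.* Condition on $U_q$ and on the transcript before the inner code starts. The inner message is then uniform on $\lfloor K/2^{k_q}\rfloor\ge K/2^{k+1}$ indices, and the adversary's continuation is a strategy against the inner code. So each of the two inner error probabilities grows by a factor of at most $2^{k+1}$. With no adversary, the other segments contribute error $o(1)$.

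Suppose that the inner message is decoded correctly but a wrong message is accepted. Then some $i\in[q]$ has $\hat U_i=U_i$ and $\hat U_{i-1}\ne U_{i-1}$. The check at level $i$ forces
$$H_i(\hat U_{i-1},\Theta_i)=H_i(U_{i-1},\Theta_i).$$
The key $\Theta_i$ affects no input until the segment carrying $U_{i-1}$ has ended. By causality, it is independent of $(U_{i-1},\hat U_{i-1})$ under every strategy. A collision at level $i$ thus has probability at most $1/k_{i-1}$.

By (7), the total error is at most $2^{k+1}\epsilon+2/k+o(1)$. Keeping exactly $N$ messages, and rejecting the others, at most doubles it. ∎

*Proof of Theorem 3.* The implications (ii)⇒(i)⇒(iii) are immediate. Assume (iii). Then $C_{s_0}>0$, since otherwise every code has $p_e\ge1-1/N$. Given $\eta>0$, choose $k\ge64$ with $4/k<\eta/2$. Then choose an inner code of class $\bullet$ with $K\ge2^k$ and $2^{k+2}\epsilon<\eta/2$. For each $0<R<C_{s_0}$, Lemma 12 gives deterministic codes of the same class with error below $\eta$ at all large blocklengths. As $\eta$ is arbitrary, $R$ is achievable. ∎

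*Proof of Theorem 6(i).* Make the same choices, taking the marker code of Section V-A as the inner code. Its number of random bits depends only on $W$ and $\eta$. ∎

## VII. Conclusion

Under average error, deterministic encoding against a causal output-feedback adversary costs either all of the rate or none of it. Which of the two occurs depends on more than I-overwritability: it also matters whether the adversary can detect a rare input before the receiver does. Overt pairs decide this for the channels of Theorem 5.

We have not found a single-letter criterion for every channel. The undecided channels are I-overwritable but not distribution-overwritable, have a non-flat $V$, and have an overt pair but no simple one. Their capacities are still $0$ or $C_{s_0}$, but we do not know which, or whether feedback affects the answer.

## References

[1] M. Bakshi, V. M. Prabhakaran, B. K. Dey and O. Kosut, "Authentication over arbitrarily varying channels with causal adversaries," arXiv:2608.28939, 2026.

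[2] O. Kosut and J. Kliewer, "Authentication capacity of adversarial channels," *Proc. IEEE Information Theory Workshop*, 2018.

[3] M. Bakshi and O. Kosut, "On authentication against a myopic adversary using stochastic codes," *Proc. IEEE ISIT*, 2023; arXiv:2305.07292.

[4] M. Bakshi, A. Beemer, O. Kosut, E. Graves, J. Kliewer and P. Yu, "Authentication against a myopic adversary," arXiv:2001.03593.

[5] N. Sangwan, M. Bakshi, B. K. Dey and V. M. Prabhakaran, "Byzantine multiple access," arXiv:1904.11925.

[6] P. Gemmell and M. Naor, "Codes for interactive authentication," *Proc. CRYPTO*, 1993.

[7] M. Naor, G. Segev and A. Smith, "Tight bounds for unconditional authentication protocols in the manual channel and shared key models," *Proc. CRYPTO*, 2006.

[8] R. Ahlswede, "Elimination of correlation in random codes for arbitrarily varying channels," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 44, pp. 159–175, 1978.

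[9] R. Cramer, Y. Dodis, S. Fehr, C. Padró and D. Wichs, "Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors," *Proc. EUROCRYPT*, 2008.

[10] M. V. Burnashev, "Data transmission over a discrete channel with feedback. Random transmission time," *Problems of Information Transmission*, vol. 12, no. 4, 1976.

## Appendix: Examples

### A. The noisy bit-flip channel

Let $Y=X\oplus S\oplus Z$, with $s_0=0$ and $Z\sim\mathrm{Bernoulli}(p)$, where $0\le p<1/2$. The state $x\oplus x'$ overwrites $x$ by $x'$, so the channel is I-overwritable. A uniform input gives a uniform output in every state, so it is not distribution-overwritable.

For $p=0$ the pair $(\{0\},1)$ is overt, and the deterministic capacity is one bit. For $p>0$ no pair satisfies (O1), and the deterministic capacity is zero.

### B. Overwritability and $V$ do not determine the capacity

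Take $\mathcal X=\{0,1\}$ and $\mathcal Y=\{0,1,?\}$, with the following states.

- $s_0$ erases the input with probability $1/2$.
- $s_1$ flips the input and then erases it with probability $1/2$.
- $s_2$ maps $0$ to $0$ and $1$ to $?$.
- $s_3$ maps $0$ to $?$ and $1$ to $1$.

Compare the channel with states $\{s_0,s_1\}$ to the channel with all four states. Both are I-overwritable, using $s_0$ and $s_1$. Neither is distribution-overwritable. To see this, take $P(0)=1/3$ and $x'=0$. Only $s_2$ avoids the output $1$, and it produces $0$ with probability $1/3$ instead of $1/2$.

With two states, $(\{0\},1)$ is overt, and the deterministic capacity is $1/2$. With four states, the uniform distribution on $\{s_2,s_3\}$ is silent on both inputs. Then $(s_2,?)$ violates (O2) for $(\{0\},1)$, and $(s_3,?)$ violates it for $(\{1\},0)$. There is no overt pair, so the deterministic capacity is zero.
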